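\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\Large \textbf{On shallow neural networks with weights from an algebraic
cone in the dual of a Banach space}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} We ask when shallow networks with inputs from a Banach
space remain universal if all their weights must satisfy one homogeneous
equation. For the equation $\sum a_jf(e_j)^k=0$, where $(e_j)$ is any
unconditional basis and $k\geq 2$ is any degree, we find the exact answer. If
the left side changes sign, then the networks are universal if and only if the
random series $\sum |a_j|^{1/k}W_je_j$ diverges almost surely, where the $W_j$
are independent and have tails $\exp(-t^{k/(k-1)})$. This gives sharp
thresholds in $\ell_p$ and $c_0$. For circular cones in arbitrary Banach
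spaces, we prove that universality fails exactly when the quadratic form
defining the cone is the covariance of a Gaussian Radon measure.

\bigskip

\textit{Mathematics Subject Classifications:} 41A30, 41A65, 46B09, 60B11, 68T05

\smallskip

\textit{Keywords:} feedforward neural network, $D$-property, restricted
weights, ridge function, unconditional basis, random series, Gaussian measure

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A single hidden layer network with inputs from a real Banach space $X$
computes a function
\begin{equation*}
\sum_{i=1}^{r}c_i\sigma(w_if_i(x)-\theta_i), \tag{1.1}
\end{equation*}
where $c_i,w_i,\theta_i\in\R$, $\sigma$ is the activation function, and the
weights $f_i$ come from a fixed family $\Omega\subset X^*$. Following Ismailov
\cite{Ism}, we say that $\Omega$ has the \textit{$D$-property} if
\begin{equation*}
span\{u\circ f:\ u\in C(\R),\ f\in\Omega\}
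\end{equation*}
is dense in $C(X)$ for uniform convergence on compact sets. By
\cite[Theorem 2.1]{Ism}, this property makes the networks (1.1) dense for
every Tauber-Wiener function $\sigma$. For continuous nonpolynomial $\sigma$,
it is therefore equivalent to their density. By \cite[Theorem 2.2]{Ism}, the
whole of $X^*$ has the $D$-property.

It is natural to ask whether the property survives one algebraic constraint on
the weights. In $\R^d$, a nontrivial homogeneous polynomial equation always
destroys it. In infinite dimensions the outcome depends on both the equation
and the norm. For example, we will see that networks on $\ell_2$ whose weights
satisfy
\begin{equation*}
\sum_{j}j^{-\beta}f(e_j)^3=0
\end{equation*}
are universal if and only if $\beta\leq 3/2$. On $c_0$ the critical
coefficients are $(\log j)^{-2}$ instead of $j^{-3/2}$.

The aim of this paper is to find the rule behind such thresholds. We do this
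for diagonal equations of every degree in every space with an unconditional
basis (Theorem 2.1), and for circular cones in every Banach space
(Theorem 2.2). The problem is deterministic, but both answers are
probabilistic.

\textbf{Related literature:} Vostrecov and Kreines \cite{VK} proved that a set
of directions in $\R^d$ generates a dense space of ridge functions if and only
if no nonzero homogeneous polynomial vanishes on it; see also Lin and Pinkus
\cite{LP}. If such a polynomial $P$ exists, an annihilating measure is
obtained by applying $P(\partial)$ to a bump function. Ridge functions on
Banach spaces were studied by Sun and Cheney \cite{SC}, whose necessary and
sufficient conditions concern $\R^d$. The recent theorems for topological
vector spaces in \cite{BG,Ism,Ism2} use all functionals, or all suitably
normalized ones.

The dual problem is to determine a measure from some of its one-dimensional
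projections. Cuesta-Albertos, Fraiman and Ransford \cite{CFR} proved that in a
separable Hilbert space, under a moment condition, it suffices to use a set of
directions of positive nondegenerate Gaussian measure. This does not cover the
zero set of a nonzero continuous polynomial, which is a Gaussian null set.

\textbf{Comparison with other results:} The infinite-dimensional density
theorems above require large sets of weights. Our conditions are necessary and
sufficient, and they apply to hypersurfaces. We know of no earlier criterion
that covers all unconditional bases and all degrees. We do not obtain a
criterion for arbitrary subsets of $X^*$.

The proofs borrow several classical ideas: Tychonoff's solution of the heat
equation with compact support in time \cite{Tych}, the test functions of
Gelfand and Shilov \cite{GS}, and the Green measure of Brownian motion in a
Banach space \cite{Gross}. For $k\geq3$, the equation
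$\partial_t\rho=(-\partial_y)^k\rho$ has no positive fundamental solution, by
the theorem of Marcinkiewicz (see \cite{LO}). It is known in the arithmetic of
probability laws that a quotient of two characteristic functions can
nevertheless be the exponential of a polynomial of higher degree. We need a
version of this phenomenon with tails $\exp(-c|y|^{k/(k-1)})$, and we prove it
in Proposition 2.1.

\bigskip

\begin{center}
{\large \textbf{2. Main results}}
\end{center}

Assume first that $X$ has a normalized unconditional basis $(e_j)$. We write
$x_j=e_j^*(x)$ for the coordinates of $x$. After an equivalent renorming,
$\|e_j\|=1$, and $\|x\|\leq\|x'\|$ whenever $|x_j|\leq|x_j'|$ for all $j$.
Fix an integer $k\geq2$ and real numbers $a_j$, and put
\begin{equation*}
P(f)=\sum_j a_jf(e_j)^k,\qquad
\Omega_P=\{f\in span\{e_j^*\}:P(f)=0\}.
\end{equation*}
We assume that $P$ \textit{changes sign}. This means that some $a_j$ is
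nonzero if $k$ is odd, and that both signs occur among the $a_j$ if $k$ is
even. Set
\begin{equation*}
q=\frac{k}{k-1},\qquad s_j=|a_j|^{1/k}.
\end{equation*}
Let $W,W_1,W_2,\dots$ be independent random variables with
$\Pr(W>t)=e^{-t^q}$ for $t\geq0$.

\bigskip

\textbf{Theorem 2.1.} \textit{The cone $\Omega_P$ has the $D$-property if and
only if the series}
\begin{equation*}
\sum_j |a_j|^{1/k}W_je_j \tag{2.1}
\end{equation*}
\textit{diverges in $X$ almost surely. If (2.1) converges almost surely, then
$P(f)$ converges absolutely for all $f\in X^*$, and even the larger cone
$\{f\in X^*:P(f)=0\}$ fails to have the $D$-property.}

\bigskip

By the zero-one law, these are the only two cases. The proof relies on three
facts and two propositions. The letters $c,C$ denote positive constants that
may change from line to line. We write $U\preceq V$ if
$\Pr(U>t)\leq\Pr(V>t)$ for all $t$. If $(U_j)$ and $(V_j)$ are finite
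sequences of independent nonnegative variables with $U_j\preceq V_j$, then
$\|\sum s_jU_je_j\|\preceq\|\sum s_jV_je_j\|$, by monotonicity of the norm.

For a compactly supported real Radon measure $\mu$, put
$\widehat\mu(f)=\int e^{f}d\mu$. This function is real analytic on every
finite-dimensional subspace of $X^*$. If it vanishes on a subspace that
separates points, then $\mu=0$ by the Stone-Weierstrass theorem.

\smallskip

\textit{Fact 1.} Let $\Omega$ be a subset of the dual of any Banach space,
closed under multiplication by real numbers. Then $\Omega$ fails to have the
$D$-property if and only if $\widehat\mu=0$ on $\Omega$ for some compactly
supported $\mu\neq0$.

Indeed, these measures form the dual of $C(X)$, and the functions
$u\mapsto e^{tu}$ span a dense subspace of $C(\R)$. It remains to apply the
Hahn-Banach theorem.

\smallskip

\textit{Fact 2.} Suppose that at least three $a_j$ are nonzero and that
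$\widehat\mu=0$ on $\Omega_P$. Put $L=\sum a_j\partial^k/\partial x_j^k$.
Then $\int\Psi\,d\mu=0$ for every entire function $\Psi$ of finitely many
coordinates such that $L\Psi=0$.

To see this, take a finite set $F$ of indices containing these coordinates, so
large that the restriction $P_F$ of $P$ to $\R^F$ changes sign and has at
least three nonzero coefficients. Such a diagonal form is irreducible, since
in the variables that occur it defines a smooth complex projective
hypersurface of positive dimension. An irreducible real polynomial that
changes sign divides every polynomial vanishing on its real zeros
\cite[Theorem 4.5.1]{BCR}. Expanding $\widehat\mu(tf)$ in $t$, we see that
$P_F$ divides each form $R_n(f)=\int f^n\,d\mu$, $f\in\R^F$. The homogeneous
Taylor components $\Psi_n$ of $\Psi$ satisfy $P_F(\partial)\Psi_n=0$. Hence
$n!\int\Psi_n\,d\mu=R_n(\partial)\Psi_n=0$, and we sum over $n$.

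\smallskip

\textit{Fact 3.} The series (2.1) converges almost surely if and only if it
converges in mean.

Convergence in mean implies almost sure convergence because the norm of a
block of (2.1) increases with the block. Conversely, almost sure convergence
gives $\sum_{s_j>0}\exp(-s_j^{-q})<\infty$ by the Borel-Cantelli lemma. Since
$\E(sW-1)_+\leq\exp(-s^{-q})$ for $0<s\leq1$, we get
$\E\sup_js_jW_j<\infty$. By a theorem of Hoffmann-J\o rgensen \cite{HJ}, an
almost surely convergent series of independent vectors converges in mean if
the supremum of the norms of its terms is integrable.

\bigskip

\textbf{Proposition 2.1.} \textit{For every $\tau>0$ there are probability
densities $\alpha_t(y)$, $|t|\leq\tau$, continuous in $(t,y)$, such that}
\begin{equation*}
\alpha_t(y)\leq Ce^{-c|y|^q},\qquad
\int e^{zy}\alpha_t(y)\,dy=e^{tz^k}\int e^{zy}\alpha_0(y)\,dy
\quad(z\in\mathbb{C}). \tag{2.2}
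\end{equation*}

\textbf{Proof.} For $k=2$, take centered Gaussian densities of variance
$2(t+2\tau)$. Let $k\geq3$, so that $1<q<2$. By dilation, it is enough to
treat one value of $\tau$.

\textit{Step 1: a signed solution with the required tails.} Consider the
entire function
\begin{equation*}
\psi(z)=\prod_{n\geq1}\frac{\sin(n^{-1/q}z)}{n^{-1/q}z}.
\end{equation*}
At $z=u+iv$, the modulus of $(\sin z)/z$ is at most $e^{|v|}/|u|$ and at most
$\exp\min(|v|,v^2)$. To estimate $\psi(y+iv)$, use the first bound for
$n\leq N=\lfloor(|y|/e)^q\rfloor$ and the second for $n>N$. Young's
inequality gives
\begin{equation*}
\log|\psi(y+iv)|\leq-N+k|v|N^{1/k}+C|v|^q\leq C-c|y|^q+C|v|^q.
\end{equation*}
Let $\varphi=\psi^2/\int\psi^2$ and
$\widehat\varphi(z)=\int e^{zy}\varphi(y)\,dy$. Shifting the line of
integration and optimizing the shift, we obtain
$|\widehat\varphi(u+iv)|\leq C\exp(C|u|^k-c|v|^k)$. For small $|t|$, the
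functions $e^{tz^k}\widehat\varphi(z)$ satisfy a uniform bound of the same
form. Inverting along a vertical line and optimizing its position, we see that
they are the transforms of real functions $\varphi_t(y)$, continuous in
$(t,y)$, with
\begin{equation*}
|\varphi_t(y)|\leq Ce^{-c|y|^q},\qquad \int\varphi_t=1,\qquad
\varphi_0=\varphi\geq0.
\end{equation*}

\textit{Step 2: positive solutions with exponential tails.} Put
$\ell(y)=e^{-|y|}/2$ and $\beta_t=\ell*\varphi_t$. Then
\begin{equation*}
\beta_t(y)\geq\ell(y)\left(\int e^{-|x|}\varphi(x)\,dx-
\int e^{|x|}|\varphi_t(x)-\varphi(x)|\,dx\right).
\end{equation*}
By dominated convergence, we can fix $\tau>0$ such that $\beta_t$ is a
probability density for $|t|\leq\tau$. Let $\beta_{n,t}$ be the law of
$n^{-1/k}$ times the sum of $n$ independent variables with density $\beta_t$.
Comparison of Fourier transforms shows that
\begin{equation*}
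\beta_{n,0}*\varphi_t=\beta_{n,t}*\varphi\geq0. \tag{2.3}
\end{equation*}
Since $\beta_0$ has an exponential moment, Markov's inequality gives a
constant $C_1$ such that $\beta_{n,0}$ has mass at most $e^{-n}$ outside
$[-C_1n^{1/q},C_1n^{1/q}]$.

\textit{Step 3: combination.} Let $\gamma_n$ be the restriction of
$\beta_{n,0}$ to this interval. Let $\chi_n$ be the indicator of
$\{|y|\leq(C_1+2)n^{1/q}\}$, and put $B_{n,t}=\gamma_n*\chi_n*\varphi_t$.
Uniformly in $|t|\leq\tau$, we have:

1) $-Ce^{-n}\leq B_{n,t}\leq C$ everywhere, by (2.3);

2) $|B_{n,t}(y)|\leq Ce^{-c|y|^q}$ for $|y|\geq4(C_1+1)n^{1/q}$;

3) $B_{n,t}(y)\geq1/4$ for $|y|\leq n^{1/q}$, if $n$ is large.

\noindent For 2) and 3), note that $B_{n,t}(y)$ is a $\gamma_n$-integral of
integrals of $\varphi_t$ over intervals. In 2) these intervals lie in
$\{|u|\geq|y|/2\}$. In 3) they contain $[-n^{1/q},n^{1/q}]$.

By 1) and 2), there is $c_1>0$ such that
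$B_{n,t}(y)\geq-Ce^{-c_1(n+|y|^q)}$ for all $n,t,y$. Define
\begin{equation*}
\widetilde\alpha_t=\sum_{n\geq n_0}e^{-c_1n/2}B_{n,t}.
\end{equation*}
Apply 3) to the term $n=\max(n_0,\lceil|y|^q\rceil)$ and the last lower bound
to all other terms. This gives
\begin{equation*}
\widetilde\alpha_t(y)\geq\tfrac14e^{-c_1(n_0+|y|^q)/2}-Ce^{-c_1(n_0+|y|^q)},
\end{equation*}
with $C$ independent of $n_0$. Thus $\widetilde\alpha_t>0$ if $n_0$ is large.
Also $\widetilde\alpha_t(y)\leq Ce^{-c|y|^q}$ by 1) and 2). Finally,
$\widetilde\alpha_t$ is the convolution of $\varphi_t$ with an integrable
function independent of $t$. After normalization, we obtain (2.2) for
imaginary $z$, and hence for all $z$. The proposition is proved.

\bigskip

The next proposition shows that, after one more convolution, the right tail at
late times is larger than at early times by a definite dilation factor.

\bigskip

\textbf{Proposition 2.2.} \textit{For every $\tau>0$ there are random
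variables $Y_t$, $0\leq t\leq\tau$, a random variable $V\geq0$ and constants
$A,\delta>0$ such that:}

(a) \textit{$\E e^{i\xi Y_t}=e^{t(i\xi)^k}\E e^{i\xi Y_0}$ for $\xi\in\R$;}

(b) \textit{$(Y_t-A)_+\preceq V$ for $t\leq\tau/4$, and
$(1+\delta)V\preceq(Y_t-A)_+$ for $t\geq3\tau/4$;}

(c) \textit{$W\preceq C(1+V)$, and $V$ is a $1$-Lipschitz function of a
standard exponential variable.}

\bigskip

\textbf{Proof.} Put $\Lambda_t(z)=\log\int e^{zx}\alpha_t(x)\,dx$, so that
$\Lambda_t(z)=\Lambda_0(z)+tz^k$. For $z\geq1$, consider the probability
density $\alpha_{t,z}(x)=e^{zx-\Lambda_t(z)}\alpha_t(x)$. Jensen's inequality
gives $\Lambda_t(z)\geq-Cz$. For a small $b>0$, it follows from (2.2) and
Young's inequality that $\int e^{b|x|^q}\alpha_{t,z}\leq e^{Cz^k}$. Another
application of Jensen's inequality yields
\begin{equation*}
\int|x|^q\alpha_{t,z}(x)\,dx\leq Cz^k,\qquad
|\Lambda_t'(z)|\leq Cz^{k-1}. \tag{2.4}
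\end{equation*}

For a small $\varepsilon>0$, put $I(y)=\varepsilon y_+^q/q$. Since
$1<q\leq2$,
\begin{equation*}
0\leq I(y+u)-I(y)-I'(y)u\leq\varepsilon|u|^q\qquad(y,u\in\R). \tag{2.5}
\end{equation*}
Let $Y_t$ be the sum of $Z=(q/\varepsilon)^{1/q}W$ and an independent variable
with density $\alpha_t$. Then (a) holds, and
$\Pr(Y_t>y)=\int e^{-I(y-x)}\alpha_t(x)\,dx$. For large $y$, set
\begin{equation*}
z=I'(y)=\varepsilon y^{q-1},\qquad G(y)=I(y)-\Lambda_{\tau/4}(z),\qquad
\delta=\tau\varepsilon^{k-1}/4.
\end{equation*}
Note that $\delta y=\tau z^{k-1}/4$. The left inequality in (2.5) gives
\begin{equation*}
\Pr(Y_t>y)\leq e^{-I(y)+\Lambda_t(z)}\leq e^{-G(y)}\qquad(t\leq\tau/4).
\tag{2.6}
\end{equation*}
The right inequality, Jensen's inequality and (2.4) give
\begin{align*}
\Pr(Y_t>(1+\delta)y)&\geq e^{-I(y)+\Lambda_t(z)-z\delta y}
\int e^{-\varepsilon|\delta y-x|^q}\alpha_{t,z}(x)\,dx\\
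&\geq\exp\left(-I(y)+\Lambda_t(z)-\tau z^k/4-C\varepsilon z^k\right),
\end{align*}
where $C$ does not depend on $\varepsilon$. If $C\varepsilon\leq\tau/4$, then
\begin{equation*}
\Pr(Y_t>(1+\delta)y)\geq e^{-G(y)}\qquad(t\geq3\tau/4). \tag{2.7}
\end{equation*}
By (2.4), we also have $G'(y)\geq z-C\varepsilon^{k-1}z\geq z/2$ for small
$\varepsilon$. Fix such an $\varepsilon$. Since $\Lambda_{\tau/4}(z)\geq0$ for
large $z$, there is $A>0$ such that $z\geq1$, $G'\geq1$ and $0\leq G\leq I$ on
$[A,\infty)$.

Define $V\geq0$ by $\Pr(V>u)=e^{-G(A+u)}$, $u\geq0$. Then (2.6) and (2.7)
imply (b). The inequality $G\leq I$ gives $Z\preceq A+V$. Finally, $V$ can be
realized as $G^{-1}(\max(\mathcal{E},G(A)))-A$, where $\mathcal{E}$ is
standard exponential. This proves (c).

\bigskip

\textbf{Proof of Theorem 2.1.} \textit{Part 1: divergence implies the
$D$-property.} Suppose that (2.1) diverges almost surely, but
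$\widehat\mu=0$ on $\Omega_P$ for some $\mu\neq0$ with compact support $K$.
By Fact 3, after replacing $P$ with $-P$ if necessary, there are finite sets
$J_n\subset J^+=\{j:a_j>0\}$ such that
\begin{equation*}
\min J_n\rightarrow\infty,\qquad
\inf_n\E\Big\|\sum_{j\in J_n}s_jW_je_j\Big\|>0. \tag{2.8}
\end{equation*}

Suppose first that $s_j\geq c$ for infinitely many $j\in J^+$. If
$g\in span\{e_j^*\}$ and $P(g)<0$, then
$g+|P(g)|^{1/k}s_j^{-1}e_j^*\in\Omega_P$ for all large such $j$. These
functionals tend to $g$ uniformly on $K$, so $\widehat\mu(g)=0$. By
analyticity, $\widehat\mu$ vanishes on $span\{e_j^*\}$, a contradiction. Hence
$s_j\rightarrow0$ along $J^+$.

Choose $g\in span\{e_j^*\}$ with $\widehat\mu(g)\neq0$ and
$\lambda=P(g)\neq0$. This is possible by analyticity. Fix $\tau>0$ so small
that
\begin{equation*}
\tau e^{|\lambda|\tau}\|\mu\|\max_Ke^g<
\left|e^{\lambda\tau/4}\widehat\mu(g)/\lambda\right|. \tag{2.9}
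\end{equation*}
Take a Gevrey function $\eta$ supported in $[0,\tau]$, equal to $1$ on
$[\tau/4,3\tau/4]$, with $|\eta^{(m)}|\leq C^{m+1}(m!)^{3/2}$ (see
\cite[Sections 1.3 and 1.4]{Hor}). Take $j_0\in J^+$ with $g(e_{j_0})=0$.
Following Tychonoff's construction, put
\begin{equation*}
H(t,x)=e^{\lambda t+g(x)}\sum_{m\geq0}\eta^{(m)}(t)
\frac{(x_{j_0}/s_{j_0})^{km}}{(km)!}.
\end{equation*}
This function is entire in $x$. It satisfies $\partial_tH=LH$, because it is a
product of two solutions that depend on disjoint sets of coordinates. It
vanishes at $t=0$ and $t=\tau$, and it equals $e^{\lambda t+g(x)}$ for
$\tau/4\leq t\leq3\tau/4$. In particular, $L$ annihilates
$\int_0^{\tau/4}H\,dt-\lambda^{-1}e^{\lambda\tau/4+g}$. By Fact 2,
\begin{equation*}
\int_0^{\tau/4}\!\int_KH\,d\mu\,dt=e^{\lambda\tau/4}\widehat\mu(g)/\lambda.
\tag{2.10}
\end{equation*}

Let $n$ be so large that $H$ does not depend on the coordinates in $J_n$. For
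$\xi\in\R^{J_n}$, the function
\begin{equation*}
H(t,x)\prod_{j\in J_n}\exp\left(i\xi_jx_j/s_j+t(i\xi_j)^k\right)
\end{equation*}
is again a solution of $\partial_t=L$ that vanishes at $t=0$ and $t=\tau$. Its
integral over $[0,\tau]$ is annihilated by $L$, and hence by $\mu$. Let
$Y_{t,j}$ be independent copies of $Y_t$ from Proposition 2.2, and let
$\pi_{t,x}$ be the law of $(x_j/s_j+Y_{t,j})_{j\in J_n}$. Multiplying by
$\prod\E e^{i\xi_jY_0}$ and using (a), we find that the signed measure
$\int_0^\tau\!\int_KH(t,x)\pi_{t,x}\,d\mu\,dt$ has zero Fourier transform.
Thus
\begin{equation*}
\int_0^\tau\!\int_KH(t,x)\,\pi_{t,x}(E)\,d\mu(x)\,dt=0
\quad\text{for every Borel set }E\subset\R^{J_n}. \tag{2.11}
\end{equation*}

We now choose sets $E$ that distinguish early times from late times. Let $V_j$
be independent copies of $V$, and put
\begin{equation*}
S_n=\Big\|\sum_{j\in J_n}s_jV_je_j\Big\|,\qquad m_n=\E S_n.
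\end{equation*}
Since $\E V>0$, Jensen's inequality gives $\|\sum_{J_n}s_je_j\|\leq Cm_n$.
Together with (c) and (2.8), this implies $\inf m_n>0$. By (c), $S_n$ is a
Lipschitz function of independent exponential variables. The square of its
Euclidean Lipschitz constant is at most
\begin{equation*}
\sup_{\|f\|\leq1}\sum_{j\in J_n}s_j^2f(e_j)^2\leq
\max_{j\in J_n}s_j\,\Big\|\sum_{j\in J_n}s_je_j\Big\|=o(m_n^2).
\end{equation*}
Products of exponential laws satisfy the Poincar\'e inequality
$\mathrm{Var}\,h\leq4\E|\nabla h|^2$ (see \cite{BL}). Therefore
$S_n/m_n\rightarrow1$ in probability. Define
\begin{equation*}
T_n(y)=\Big\|\sum_{j\in J_n}s_j(y_j-A)_+e_j\Big\|,\qquad
E_n=\{y:T_n(y)\leq(1+\delta/2)m_n\}.
\end{equation*}
A shift of $y$ by $(x_j/s_j)$ changes $T_n$ by at most
$\|\sum_{J_n}x_je_j\|$, which tends to zero uniformly on $K$. It follows from
(b) that $\pi_{t,x}(E_n)\rightarrow1$ uniformly on $[0,\tau/4]\times K$, and
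$\pi_{t,x}(E_n)\rightarrow0$ uniformly on $[3\tau/4,\tau]\times K$.

Take $E=E_n$ in (2.11). The contribution of $[0,\tau/4]$ tends to the number
(2.10), and that of $[3\tau/4,\tau]$ tends to zero. The contribution of the
middle interval is bounded in modulus by the left side of (2.9). This
contradicts (2.9).

\smallskip

\textit{Part 2: convergence excludes the $D$-property.} Suppose that (2.1)
converges almost surely. By Fact 3, a tail of it splits into consecutive
blocks whose expected norms are at most $4^{-l}$, $l=1,2,\dots$. Put $b_j=2^l$
on the $l$-th block and $b_j=1$ before the first block. Using Jensen's
inequality for the constant terms, we obtain
\begin{equation*}
M=\sup_N\E\Big\|\sum_{j\leq N}b_js_j(1+W_j)e_j\Big\|<\infty. \tag{2.12}
\end{equation*}
In particular, $\sum s_j|f(e_j)|\leq M\|f\|$, so $P(f)$ converges absolutely
on $X^*$.

Fix a large $N$ and work in $\R^F$, where $F=\{j\leq N:a_j\neq0\}$. All
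constants below are independent of $N$. Put
\begin{equation*}
p(y)=\Big\|\sum_{j\in F}b_js_jy_je_j\Big\|,\qquad
\epsilon_j=\operatorname{sign}a_j,\qquad
\mathcal{L}=\sum_{j\in F}\epsilon_j(-\partial_j)^k.
\end{equation*}
Let $w$ be the probability density proportional to $\exp(-(1+y^2)^{q/2})$.
Since $(q-1)(k-1)=1$,
\begin{equation*}
|w^{(m)}(y)|\leq C(1+|y|)w(y)\qquad(0\leq m\leq k-1). \tag{2.13}
\end{equation*}
Take $\alpha_t$ from Proposition 2.1 with $\tau=1$, and put
$\rho_t=\alpha_t*w$. Then $\partial_t\rho_t=(-\partial_y)^k\rho_t$. Hence the
probability density
\begin{equation*}
U(y)=\int_0^1\prod_{j\in F}\rho_{\epsilon_jt}(y_j)\,dt
\end{equation*}
satisfies $\mathcal{L}U=\prod\rho_{\epsilon_j}(y_j)-\prod\rho_0(y_j)$, and so
$\|\mathcal{L}U\|_1\leq2$.

It remains to make the support compact. A variable $Z$ with density $w$ or
$\rho_t$ satisfies $|Z|\preceq C(1+W)$. Thus $\int pU\leq CM$ by (2.12). Fix
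$R\geq2CM$ and put $\Theta=\min(1,(2-p/R)_+)$. Then
$1/2\leq\int\Theta U\leq1$. The function $\Theta$ is Lipschitz and $p$ is
unconditional, so for almost every $y$,
\begin{equation*}
\sum_j|\partial_j\Theta(y)|\,|v_j|\leq p(v)/R\qquad(v\in\R^F).
\end{equation*}
Note that $U$ is the density of a sum $Z'+Z$ of two independent vectors, where
the coordinates of $Z$ are independent with density $w$. By (2.13), for
$0\leq m\leq k-1$,
\begin{equation*}
\sum_j\|\partial_j\Theta\cdot\partial_j^mU\|_1\leq
C\,\E\sum_j|\partial_j\Theta(Z'+Z)|(1+|Z_j|)\leq
\frac{C}{R}\,\E\,p\big((1+|Z_j|)_j\big)\leq C. \tag{2.14}
\end{equation*}
In the sense of distributions, we have the telescoping identity
\begin{equation*}
\partial_j^k(\Theta U)=\Theta\,\partial_j^kU+
\sum_{r=0}^{k-1}\partial_j^r\left(\partial_j\Theta\cdot
\partial_j^{k-1-r}U\right).
\end{equation*}
Let $\kappa$ be a smooth probability density supported in $[-1,1]$, and put
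$u_N=(\Theta U)*\kappa^{\otimes F}$. In the last identity, transfer the outer
derivatives $\partial_j^r$ to $\kappa^{\otimes F}$. Since
$\|\partial_j^r\kappa^{\otimes F}\|_1=\|\kappa^{(r)}\|_1$, it follows from
(2.14) that $\|\mathcal{L}u_N\|_1\leq C$. The function $u_N$ is nonnegative,
has integral between $1/2$ and $1$, and is supported in $\{p\leq2R+M\}$.

Let $\nu_N$ and $\mu_N$ be the images of $u_N\,dy$ and $\mathcal{L}u_N\,dy$
under $y\mapsto\sum s_jy_je_j$. They have bounded norms and are supported in
\begin{equation*}
\Big\{x\in X:\ \sup_n\Big\|\sum_{j\leq n}b_jx_je_j\Big\|\leq2R+M\Big\}.
\end{equation*}
This set is compact because $b_j\rightarrow\infty$. Integration by parts gives
$\widehat\mu_N(f)=\widehat\nu_N(f)\sum_{j\leq N}a_jf(e_j)^k$. Passing to
weak$^*$ limits along a subsequence, we obtain compactly supported measures
$\mu$ and $\nu$ with
\begin{equation*}
\widehat\mu=P\,\widehat\nu\ \text{ on }X^*,\qquad\nu\geq0,\qquad\nu(X)\geq1/2.
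\end{equation*}
As $\widehat\nu>0$, the function $\widehat\mu$ vanishes exactly where $P$
does. Fact 1 completes the proof of Theorem 2.1.

\bigskip

\textbf{Corollary 2.1.} \textit{In $\ell_p$, $1\leq p<\infty$, the cone
$\Omega_P$ has the $D$-property if and only if $\sum|a_j|^{p/k}=\infty$. In
$c_0$, it has the $D$-property if and only if}
\begin{equation*}
\sum_{a_j\neq0}\exp\left(-\varepsilon|a_j|^{-1/(k-1)}\right)=\infty
\quad\text{\textit{for some} }\varepsilon>0.
\end{equation*}
\textit{For nonincreasing $|a_j|$, the last condition means that
$\limsup|a_j|(\log j)^{k-1}>0$.}

\bigskip

\textbf{Proof.} By the three series theorem, $\sum s_j^pW_j^p$ is almost
surely finite if and only if $\sum s_j^p<\infty$. By the Borel-Cantelli
lemmas, $s_jW_j\rightarrow0$ almost surely if and only if
$\sum_{s_j>0}\exp(-\varepsilon s_j^{-q})<\infty$ for every $\varepsilon>0$.
Finally, for nondecreasing $d_j$, the series $\sum e^{-\varepsilon d_j}$
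converges for every $\varepsilon>0$ if and only if
$d_j/\log j\rightarrow\infty$.

\bigskip

For $k=2$, the variables $W_j$ have tails of Gaussian order. This suggests a
statement that needs no basis. Every nonzero Banach space is isomorphic to a
space $\R\times Y$. A weight is then a pair $(w,f)\in\R\times Y^*$, acting by
$(x_0,y)\mapsto wx_0+f(y)$.

\bigskip

\textbf{Theorem 2.2.} \textit{Assume $Y$ is a Banach space and $Q$ is a
nonnegative quadratic form on $Y^*$. The cone $\{(w,f):w^2=Q(f)\}$ fails to
have the $D$-property on $\R\times Y$ if and only if there is a centered
Gaussian Radon measure $\gamma$ on $Y$ with $Q(f)=\int f^2d\gamma$ for all
$f\in Y^*$.}

\bigskip

\textbf{Proof.} Suppose that $\gamma$ exists. It is concentrated on a
separable closed subspace, which carries a Brownian motion $B_t$ with
continuous paths, $B_0=0$ and $\E f(B_t)^2=tQ(f)$ (see \cite{Gross} and
\cite[Section 7.2]{Bog}). The law of its path on $[0,1]$ is tight. Hence there
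is a compact set $K\ni0$ that contains this path with positive probability.
Put
\begin{equation*}
\zeta=\min(1,\inf\{t:B_t\notin K\}),\qquad
\nu=\E\int_0^\zeta\delta_{B_t}\,dt,\qquad
\omega=2(\E\,\delta_{B_\zeta}-\delta_0).
\end{equation*}
Both measures are supported in $K$, and $\nu\neq0$. Dynkin's formula for
$e^{f(B_t)}$ gives $\widehat\omega=Q\widehat\nu$. With $\kappa$ as above, the
measure $\kappa''\otimes\nu-\kappa\otimes\omega$ has the transform
$(w^2-Q(f))\widehat\kappa(w)\widehat\nu(f)$. It is nonzero, and Fact 1
applies.

Conversely, suppose that $\mu\neq0$ is compactly supported and
$\widehat\mu$ vanishes on the cone. We may assume that $Q\neq0$. Let
$\omega_l$ be the projection of $x_0^l\mu/l!$ to $Y$, so that
$\widehat\mu(w,f)=\sum_lw^l\widehat\omega_l(f)$. Let $\omega=\omega_m$ be the
first nonzero measure in this sequence. Adding or subtracting the equations
$\widehat\mu(\pm\sqrt{Q(f)},f)=0$, we obtain
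\begin{equation*}
\widehat\omega(f)=-Q(f)\sum_{r\geq1}Q(f)^{r-1}\widehat\omega_{m+2r}(f)
\qquad\text{if }Q(f)>0. \tag{2.15}
\end{equation*}
By analyticity, there is $f_0$ with $Q(f_0)>0$ and
$\widehat\omega(f_0)\neq0$. Let $K$ be the closed absolutely convex hull of
the support of $\omega$. It is compact.

Take a finite-dimensional subspace $F\subset Y^*$ containing $f_0$, and let
$\pi:Y\rightarrow F^*$ be the natural map. The series in (2.15) converges
locally uniformly on the complexification of $F$, so $\widehat\omega/Q$ is
entire there. Let $\Delta_Q$ be the operator on $F^*$ with
$\Delta_Qe^f=Q(f)e^f$. By the Paley-Wiener division theorem
\cite[Theorem 7.3.2]{Hor}, the image of $\omega$ under $\pi$ equals
$\Delta_Qu$ for a distribution $u$ supported in $\pi K$.

Mollifying $u$, we get smooth functions $u_\varepsilon$, supported in the
closed $\varepsilon$-neighborhood $K_\varepsilon$ of $\pi K$, with
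$\|\Delta_Qu_\varepsilon\|_1\leq\|\omega\|$. Testing against $e^{f_0}$ gives
\begin{equation*}
\liminf_{\varepsilon\rightarrow0}\|u_\varepsilon\|_1\geq
d:=\frac{|\widehat\omega(f_0)|}{Q(f_0)\max_Ke^{f_0}}>0.
\end{equation*}
Let $\xi$ be a centered Gaussian vector in $F^*$ with covariance $Q|_F$. For
$t>0$,
\begin{equation*}
u_\varepsilon(y)=\E u_\varepsilon(y+\sqrt t\,\xi)-
\frac12\int_0^t\E\,\Delta_Qu_\varepsilon(y+\sqrt s\,\xi)\,ds.
\end{equation*}
Take absolute values and integrate over $y\in K_\varepsilon$. For such $y$, we
have $u_\varepsilon(y+\sqrt t\,\xi)=0$ unless
$\sqrt t\,\xi\in2K_\varepsilon$. Hence
\begin{equation*}
\|u_\varepsilon\|_1\leq\Pr(\sqrt t\,\xi\in2K_\varepsilon)\,
\|u_\varepsilon\|_1+t\|\omega\|/2.
\end{equation*}
Letting $\varepsilon\rightarrow0$, we find that
\begin{equation*}
\Pr\left(\xi\notin\pi(2t^{-1/2}K)\right)\leq t\|\omega\|/(2d),
\end{equation*}
where neither $K$ nor $d$ depends on $F$. By Prokhorov's criterion (see
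\cite{Sch}), a cylindrical probability measure is Radon if, for each
$\varepsilon>0$, all finite-dimensional projections of some compact set have
measure at least $1-\varepsilon$. Thus the cylindrical Gaussian measure with
covariance $Q$ is Radon. The theorem is proved.

\bigskip

\textbf{Remark.} Let $T$ be a compact metric space, $Y=C(T)$, and let $\Gamma$
be a continuous positive semidefinite kernel on $T$. Consider the networks
with a continuous nonpolynomial activation $\sigma$ and neurons
\begin{equation*}
\sigma\Big(wx_0+\int_Ty\,dm-\theta\Big),\qquad
w^2=\iint\Gamma(s,t)\,dm(s)\,dm(t),
\end{equation*}
where $m$ runs over the signed measures on $T$. By Theorem 2.2, these networks
are universal on $\R\times C(T)$ if and only if the centered Gaussian process
with covariance $\Gamma$ has no version with continuous paths.

\begin{thebibliography}{99}

\bibitem{BG} M. J. Baghbanbashi and A. Ghorbanalizadeh, Density of neural
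network classes on compact subsets of topological vector spaces,
arXiv:2605.22482, 2026.

\bibitem{BL} S. Bobkov and M. Ledoux, Poincar\'e's inequalities and
Talagrand's concentration phenomenon for the exponential distribution,
\textit{Probab. Theory Related Fields} \textbf{107} (1997), 383--400.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \textit{Real Algebraic
Geometry}, Springer, 1998.

\bibitem{Bog} V. I. Bogachev, \textit{Gaussian Measures}, American
Mathematical Society, 1998.

\bibitem{CFR} J. A. Cuesta-Albertos, R. Fraiman and T. Ransford, A sharp form
of the Cram\'er-Wold theorem, \textit{J. Theoret. Probab.} \textbf{20} (2007),
201--209.

\bibitem{GS} I. M. Gelfand and G. E. Shilov, \textit{Generalized Functions},
Vol. 2, Academic Press, 1968.

\bibitem{Gross} L. Gross, Potential theory on Hilbert space, \textit{J. Funct.
Anal.} \textbf{1} (1967), 123--181.

\bibitem{HJ} J. Hoffmann-J\o rgensen, Sums of independent Banach space valued
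random variables, \textit{Studia Math.} \textbf{52} (1974), 159--186.

\bibitem{Hor} L. H\"ormander, \textit{The Analysis of Linear Partial
Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem{Ism} V. E. Ismailov, On shallow feedforward neural networks with
inputs from a topological space, \textit{Ann. Math. Artif. Intell.}, DOI:
10.1007/s10472-026-10003-7.

\bibitem{Ism2} V. E. Ismailov, Universal approximation theorem for neural
networks with inputs from a topological vector space, \textit{Inform. Process.
Lett.} \textbf{193} (2026), 106623.

\bibitem{LP} V. Ya. Lin and A. Pinkus, Fundamentality of ridge functions,
\textit{J. Approx. Theory} \textbf{75} (1993), 295--311.

\bibitem{LO} Ju. V. Linnik and I. V. Ostrovskii, \textit{Decomposition of
Random Variables and Vectors}, American Mathematical Society, 1977.

\bibitem{Sch} L. Schwartz, \textit{Radon Measures on Arbitrary Topological
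Spaces and Cylindrical Measures}, Oxford University Press, 1973.

\bibitem{SC} X. Sun and E. W. Cheney, The fundamentality of sets of ridge
functions, \textit{Aequationes Math.} \textbf{44} (1992), 226--235.

\bibitem{Tych} A. Tychonoff, Th\'eor\`emes d'unicit\'e pour l'\'equation de la
chaleur, \textit{Mat. Sb.} \textbf{42} (1935), 199--216.

\bibitem{VK} B. A. Vostrecov and M. A. Kreines, Approximation of continuous
functions by superpositions of plane waves, \textit{Dokl. Akad. Nauk SSSR}
\textbf{140} (1961), 1237--1240.

\end{thebibliography}

\end{document}
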